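# Locally centred designs and the dimension of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of locally modelled functional regression rests on a centring hypothesis: the mean of the explanatory variable over a ball of radius $h$ must lie within $o(h)$ of the centre. We ask which distributions have this property. For an arbitrary distribution on a separable Hilbert space, a dichotomy holds at almost every point where centring holds in norm. Either the small ball probability decays faster than every power of $h$, or it is regularly varying with an integer index $k$ and the local distribution is asymptotically uniform on a $k$-dimensional disc. For a fractal process of order $s\ge1$ in such a space, the offset at almost every point is at least $c\,h\sqrt{s-\lfloor s\rfloor}$ along a sequence of radii, where $c>0$ depends only on $\lfloor s\rfloor$. The square root is optimal. Finally, for a scalar index and a symmetric proximity uniformly comparable to it, the original hypothesis, imposed almost everywhere, leaves only atoms and order one.

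**Keywords:** functional data; locally modelled regression; small ball probabilities; fractal processes; tangent measures

**AMS Subject Classification:** 62G05; 62R10; 28A75

Rates of convergence in nonparametric functional regression are expressed through small ball probabilities (Ferraty and Vieu 2006). Finer results need further conditions on the local distribution of the curves (Ferraty, Mas, and Vieu 2007; Ferraty and Nagy 2022). For their locally modelled estimator, Barrientos-Marin, Ferraty, and Vieu (2010) introduced a centring condition, (H7), which later work has reused (for instance, Demongeot, Laksaci, Madani, and Rachdi 2013). They checked it for an index with a smooth density. They checked their small ball condition on a different family, the fractal processes of arbitrary real order. Can a fractal process be centred, and what does centring force in general? Azaïs and Fort (2013) showed that some common small ball assumptions force finite dimension. Centring turns out to allow infinite dimension and to exclude fractional dimension.

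The closest results belong to geometric measure theory in $\mathbb R^n$. There, fractal processes have integer order (Marstrand 1964) and are rectifiable (Preiss 1987; see Pigati 2026 for a recent treatment). Measures whose balls have their barycentre at the centre were studied by Mattila (1995) and Mattila and Preiss (1995), and the Euclidean case of our first theorem should be attributed to their theory. Related Euclidean results are due to Ruiz de Villa and Tolsa (2010) and Jaye, Nazarov, and Tolsa (2018). In Hilbert space Marstrand's theorem is false, balls are not compact, and the differentiation theorem can fail.

This work proves the dichotomy in Hilbert space, with no density or doubling assumption. It then determines, up to constants, how nearly centred a fractal process can be. We know of no earlier version of either result. Section 1 recalls the estimator and its hypotheses. Section 2 defines centring, and Section 3 gives examples. The theorems are stated in Section 4 and proved in the appendices.

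## 1. Statement of the problem

Let $Y=m(\mathcal X)+\varepsilon$ with $\mathbb E(\varepsilon\mid\mathcal X)=0$, where $\mathcal X$ has law $P$ on a space $\mathcal H$. Two locating functions $\beta$ and $\delta$ are given. The locally modelled estimator $m_{\rm LMRE}(\chi)$ is the intercept of the least squares fit of $Y_i$ on $\beta(\mathcal X_i,\chi)$, with weights $K(|\delta(\mathcal X_i,\chi)|/h)$. Omitting the slope gives the local constant estimator $m_{\rm LCRE}(\chi)$. Put

$$B(\chi,h)=\{x:|\delta(x,\chi)|\le h\},\qquad \varphi_\chi(h)=P(B(\chi,h)).$$

We keep the numbering of Barrientos-Marin et al. (2010) for their two hypotheses on $\beta$:

**(H3)** $M_1|\delta(x,\chi)|\le|\beta(x,\chi)|\le M_2|\delta(x,\chi)|$, with $0<M_1\le M_2<\infty$.

**(H7)** $h\int_{B(\chi,h)}\beta(x,\chi)\,dP(x)=o\big(\int_{B(\chi,h)}\beta(x,\chi)^2\,dP(x)\big)$.

We read (H7) as a property of the design, holding as $h\to0$ through all real values. The *order* of $P$ at $\chi$ is $\lim_{h\to0}\log\varphi_\chi(h)/\log h$, when this limit exists in $[0,\infty]$. The question is which orders are compatible with centring.

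## 2. Locally centred designs

### 2.1. *Definition*

Except in Theorem 4.3, $\mathcal H$ is a separable real Hilbert space and $|\delta(x,\chi)|=\|x-\chi\|$. Semi-metrics based on derivatives or principal components reduce to this case by differentiating or projecting the curves. Enlarging $\mathcal H$ if necessary, we take it to be infinite-dimensional.

For $\chi$ in the support of $P$, define the relative offset

$$u_\chi(h)=\frac1{h\,\varphi_\chi(h)}\int_{B(\chi,h)}(x-\chi)\,dP(x).$$

The design is *centred at $\chi$* if $\|u_\chi(h)\|\to0$ as $h\to0$.

This follows from (H7) for the vector-valued locating function $x-\chi$, with norms in place of absolute values. It also follows if (H7) holds for $\beta(x,\chi)=\langle\theta,x-\chi\rangle$ uniformly over unit vectors $\theta$. Such uniformity is natural when $\theta$ is chosen from the data.

### 2.2. *Statistical meaning*

Take the uniform kernel and $m=\langle\gamma,\cdot\rangle$. Given that the ball contains an observation, the bias of $m_{\rm LCRE}(\chi)$ is $h\langle\gamma,u_\chi(h)\rangle$. So $h\|u_\chi(h)\|$ is its largest bias over linear operators of norm one.

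Moreover, $m_{\rm LCRE}-m_{\rm LMRE}$ is the fitted slope times the local mean of $\beta$. Centred designs are thus those on which the slope has no first-order bias to correct.

## 3. Centring on examples

### 3.1. *Nearly centred fractal processes*

Let $s\ge1$, $k=\lfloor s\rfloor$ and $\alpha=1/(1+s-k)$. There is a curve $(\xi_t)$ in Hilbert space with $\|\xi_t-\xi_{t'}\|=|t-t'|^\alpha$ (von Neumann and Schoenberg 1941). Take $\mathcal X=(\xi_T,U)$, with $(T,U)$ uniform on $[0,1]\times[0,1]^{k-1}$. At interior points, $\varphi_\chi(h)=Ch^s$ for small $h$.

Given the ball, the displacement of $U$ has mean zero. The displacement of $T$, divided by $h^{1/\alpha}$, is a symmetric variable $\tau\in[-1,1]$. With $\tau'$ an independent copy, polarisation gives

$$\|u_\chi(h)\|^2=\mathbb E|\tau|^{2\alpha}-\tfrac12\mathbb E|\tau-\tau'|^{2\alpha}.$$

The right side vanishes if $2\alpha$ is replaced by $2$. The mean value theorem in the exponent gives $x^{2\alpha}-x^2\le2(1-\alpha)/e$ on $[0,1]$ and $x^2-x^{2\alpha}\le8(1-\alpha)\log2$ on $[0,2]$. Since $1-\alpha\le s-k$,

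$$\|u_\chi(h)\|\le2\sqrt{s-k}.\tag{1}$$

In particular, every positive integer is the order of a centred design.

### 3.2. *Eigenfunctions are not enough*

Let $f(t)=\sum_{j\ge1}j^{-\alpha-1/2}\cos jt$ with $0<\alpha<1$. Let $\mathcal X=f(\cdot-T)$, with $T$ uniform on the circle. Since $\|f(\cdot-\tau)-f\|\sim c|\tau|^\alpha$, we have $\varphi_\chi(h)\sim Ch^{1/\alpha}$.

For a covariance eigenfunction $\theta$ with positive eigenvalue, $\langle\theta,\mathcal X\rangle$ is a sinusoid in $T$. A ball is a symmetric set of shifts, lying between two intervals with lengths of order $\ell=h^{1/\alpha}$. Except at the critical points of the sinusoid, $\int_B\beta\,dP=O(\ell^3)$ and $\int_B\beta^2\,dP\asymp\ell^3$.

So (H7) holds almost everywhere for each such eigenfunction, whatever $\alpha$. Centring in norm cannot be replaced below by centring along each eigenfunction.

### 3.3. *A centred design of infinite order*

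Let $\mathcal X=(2^{-j}\cos U_j,\,2^{-j}\sin U_j)_{j\ge1}$, with independent uniform angles $U_j$. This design is centred and has infinite order at every point of its support (Appendix 1).

## 4. Asymptotic results

The first theorem makes no assumption on $P$. The other two use the following hypotheses.

**(F)** For $P$-almost every $\chi$ and every $t>0$, $\varphi_\chi(th)/\varphi_\chi(h)\to t^s$ as $h\to0$.

This covers the fractal processes of order $s$, for which $\varphi_\chi(h)\sim C_\chi h^s$ almost everywhere with $0<C_\chi<\infty$.

**(S)** $\mathcal H$ is any measurable space, $\beta(x,\chi)=g(x)-g(\chi)$ for a measurable real function $g$, and $|\delta|$ is measurable and symmetric. Hypothesis (H3) holds for all pairs with the same constants.

**Theorem 4.1.** *Let $P$ be any Borel probability on a separable Hilbert space. At $P$-almost every $\chi$ at which $P$ is centred, one of the following holds.*

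(i) *The order of $P$ at $\chi$ is infinite.*

(ii) *There is an integer $k\ge0$ such that $\varphi_\chi(th)/\varphi_\chi(h)\to t^k$ for all $t>0$. Moreover, there are $k$-dimensional subspaces $V_h$ such that the law of $(\mathcal X-\chi)/h$, given $\mathcal X\in B(\chi,h)$, is at bounded Lipschitz distance $o(1)$ from the uniform law on the unit ball of $V_h$. If $k=0$, then $\chi$ is an atom.*

Conversely, (ii) clearly implies centring. It therefore characterises centring almost everywhere outside the points of infinite order.

**Theorem 4.2.** *For each integer $k\ge1$ there is $c_k>0$ with the following property. If a Borel probability on a separable Hilbert space satisfies* (F) *with $k\le s<k+1$, then*

$$\limsup_{h\to0}\|u_\chi(h)\|\ge c_k\sqrt{s-k}\qquad\text{for $P$-almost every }\chi.$$

By (1), the bound is sharp for every $s\ge1$, up to the value of $c_k$. Note the asymmetry: an order just above an integer permits a small offset, while an order just below does not.

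**Theorem 4.3.** *Assume* (S)*, and suppose that* (H7) *holds at $P$-almost every $\chi$. Then, at almost every $\chi$, either $P(\delta(\mathcal X,\chi)=0)>0$ or the order of $P$ at $\chi$ is one.*

The proofs rest on three lemmas. For a $k$-dimensional subspace $V$, let $\lambda_V$ be Lebesgue measure on $V$, normalised to give the unit ball mass one. For $k=0$ it is the unit mass at $0$.

**Lemma 4.4.** *Let $k\ge0$ be an integer and $0\le a<k+1$. Let $\mu_j$ be Borel measures on $\mathcal H$ with $\mu_j(B(0,1))=1$, and let $E_j\ni0$ be Borel sets. Suppose that, for some $C_0$ and every $R\ge1$:*

(a) $\limsup_j\mu_j(B(0,R))\le C_0R^a$;

(b) $\mu_j(B(0,R)\setminus E_j)\to0$;

(c) $\|\int_{B(x,r)}(y-x)\,d\mu_j(y)\|\to0$ *uniformly over $x\in E_j\cap B(0,R)$ and $r\le R$;*

(d) *if $k\ge1$, then $\mu_j(B(x,r))\le C_0r^{k-1/2}\mu_j(B(x,1))$ for $x\in E_j$ and $r\le1$.*

*Then there are $k$-dimensional subspaces $V_j$ with $\int f\,d\mu_j-\int f\,d\lambda_{V_j}\to0$, uniformly over 1-Lipschitz functions $f$ supported in any fixed ball. In particular, $\mu_j(B(0,r))\to r^k$ for all $r>0$.*

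The *lower index* $\kappa$ of a positive nondecreasing function $\varphi$ is the supremum of the $p\ge0$ for which there are $c,h_0>0$ with

$$\varphi(h')\ge c\,(h'/h)^p\,\varphi(h),\qquad0<h\le h'\le h_0.\tag{2}$$

Given $a$, call a sequence $h_j\to0$ *tame* if, for some $C$, we have $\limsup_j\varphi(Rh_j)/\varphi(h_j)\le CR^a$ for all $R\ge1$.

**Lemma 4.5.** *Let $a>\kappa$. Suppose that there are $b<a$ and $C_*$ such that every tame sequence satisfies*

$$\limsup_j\frac{\varphi(\Lambda rh_j)}{\varphi(rh_j)}\le C_*\Lambda^b\qquad(r>0,\ \Lambda\ge1).$$

*Then every sequence $h_j\to0$ is tame.*

**Lemma 4.6.** *Let $k\ge1$ be an integer and $k\le s<k+1$. Let $\nu$ be a measure on $\mathcal H$ with nonempty support $\Sigma$. Suppose that, for all $x\in\Sigma$ and $r>0$,*

$$\nu(B(x,r))=r^s,\qquad\Big\|\int_{B(x,r)}(y-x)\,d\nu(y)\Big\|\le\epsilon\,r^{s+1}.$$

*Then $\epsilon\ge c_k\sqrt{s-k}$, where $c_k>0$ depends only on $k$.*

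Lemma 4.4 shows that centring supplies the compactness that Hilbert space lacks. It gives flatness along tame sequences, and Lemma 4.5 extends this to all scales. Theorem 4.2 follows from Lemma 4.6 by magnifying $P$ at a typical point. For Theorem 4.3, a conservation law on the line replaces Lemma 4.4.

## 5. Conclusion and open questions

Under (S), hypothesis (H7), imposed almost everywhere, confines the rates of Barrientos-Marin et al. (2010) to atoms and to $\varphi_\chi(h)=h^{1+o(1)}$. With a Hilbert norm, centring allows every integer order and infinite order, and almost everywhere no other. On a fractal process of non-integer order, the local constant estimator has a worst-case bias of order $h$ along a sequence of bandwidths, even over linear operators.

We have not determined the best constant $c_k$, and Theorem 4.2 makes no claim about every bandwidth. We also do not know whether Theorem 4.1 holds for general Banach norms.

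## Appendix 1. The example of Section 3.3

By homogeneity, take $\chi$ with all angles zero. Put $a_j=2^{-j}$ and $Z_j=2a_j|\sin(U_j/2)|$, so that $\|\mathcal X-\chi\|^2=\sum Z_j^2$. We have $P(Z_j\le r)\asymp\min(1,r/a_j)$, with absolute constants. Hence $\varphi_\chi(h)=O(h^N)$ for every $N$.

Let $v_j$ be the mean of $Z_j^2$ given the ball. We claim that $\sup_jv_j=o(h^2)$. Fix $\eta\in(0,1)$ and $N$. Choose $N$ indices in $\{1,\dots,N+1\}\setminus\{j\}$, and condition on all angles other than these and $U_j$. The remaining constraint is $Z_j^2+W\le\rho^2$, where $\rho\le h$ and $W$ is the sum of the $N$ chosen squares.

For small $h$, $P(W\le r^2)$ is within a factor two of a constant times $r^N$, for all $r\le h$. Compare the events $Z_j>\eta\rho$ and $Z_j\le\eta\rho/2$. The first has conditional probability at most

$$\frac C\eta\Big(\frac{1-\eta^2}{1-\eta^2/4}\Big)^{N/2}.$$

Taking $N$ large gives $v_j\le2\eta^2h^2$ for all $j$ and all small $h$, which proves the claim.

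By symmetry, the mean displacement in the $j$th plane has length $v_j/(2a_j)\le2a_j$. Therefore

$$h^2\|u_\chi(h)\|^2\le\sum_j\min(\eta^4h^4a_j^{-2},\,4a_j^2)\le C\eta^2h^2,$$

and the design is centred.

## Appendix 2. Technical lemmas

**Lemma A.1.** *Let $E$ be a Borel set. For almost every $\chi\in E$, we have $P(B(\chi,h_j)\setminus E)=o(\varphi_\chi(h_j))$ along every sequence $h_j\to0$ for which $\varphi_\chi(5h_j)/\varphi_\chi(h_j)$ is bounded.*

*Proof.* By inner regularity we may take $E$ closed. Fix $M,\eta>0$. Consider the points of $E$ that have arbitrarily small radii $h$ with $\varphi_\chi(5h)\le M\varphi_\chi(h)$ and $P(B(\chi,h)\setminus E)\ge\eta\varphi_\chi(h)$. Apply the $5r$-covering lemma to such balls of radius at most $\rho$. It bounds the outer probability of these points by $(M/\eta)P(0<\operatorname{dist}(\mathcal X,E)\le\rho)$, which tends to zero with $\rho$. ∎

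**Lemma A.2.** *Almost every $\chi$ with $\varphi_\chi(4h)/\varphi_\chi(h)\to1$ is an atom.*

*Proof.* Consider the points $x$ such that $\varphi_x(4h)<2\varphi_x(h)$ for all $h<1/l$. Suppose two of them, $x$ and $y$, are at distance $3h$ with $0<h<1/l$. The balls $B(x,h)$ and $B(y,h)$ are disjoint and lie in both $B(x,4h)$ and $B(y,4h)$. This gives $\varphi_x(h)+\varphi_y(h)<2\min(\varphi_x(h),\varphi_y(h))$, which is impossible. So the set is separated, and hence countable. Take the union over $l$. ∎

The next lemma is a dimension-free form of a Taylor expansion and trace argument used in the Euclidean works cited in the introduction. The use of Gaussian moments follows Preiss (1987).

**Lemma A.3.** *Let $Z$ be a random vector in $\mathcal H$ with $\mathbb Ee^{\|Z\|^2/4}\le A$ and $\mathbb E\|Z\|^2\le a<k+1$. Let $V$ be spanned by $k$ leading eigenvectors of $S=\mathbb E\,Z\otimes Z$. Put*

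$$w^2=\mathbb E\operatorname{dist}(Z,V)^2,\qquad\Phi(x)=\mathbb E\big[(Z-x)e^{\langle x,Z\rangle}\big].$$

*There are $r_0,C>0$, depending only on $A,a,k$, such that*

$$\operatorname{dist}(x,V)\le C\big(\|\Phi(x)\|+\|\Phi(0)\|+w\|x\|^2\big)\qquad(\|x\|\le r_0).$$

*Proof.* We have

$$\Phi(x)-\Phi(0)=(S-I)x+\mathbb E\big[Z(e^{\langle x,Z\rangle}-1-\langle x,Z\rangle)\big]-x\,\mathbb E\big[e^{\langle x,Z\rangle}-1\big].$$

Project onto $V^\perp$. This projection commutes with $S$, and the norm of $S$ on $V^\perp$ is at most $\operatorname{tr}S/(k+1)$. The first term therefore has norm at least $(1-a/(k+1))\operatorname{dist}(x,V)$.

For $\|x\|\le1$, the second term has norm at most $Cw\|x\|^2$, by the Cauchy–Schwarz inequality. The third has norm at most $C\|x\|\operatorname{dist}(x,V)$, and is absorbed by the first when $r_0$ is small. ∎

We shall also use the identity

$$\int(y-x)e^{-t\|y-x\|^2/2}\,d\mu(y)=\int_0^\infty tr\,e^{-tr^2/2}\int_{B(x,r)}(y-x)\,d\mu(y)\,dr.\tag{A1}$$

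The functions $\varphi_\chi$ and $u_\chi$ are right-continuous. Suprema over radii therefore reduce to countable suprema, which justifies the uses of Egorov's theorem below.

## Appendix 3. Proofs of the results of Section 4

**Proof of Lemma 4.4.** Restrict $\mu_j$ to a ball about $0$ whose radius tends to infinity slowly. We may then assume that $\mu_j(B(0,R))\le CR^a$ for all $R\ge1$ and all large $j$. For large $j$, nothing changes on any fixed ball. By (c) and (A1),

$$\int(y-x)e^{-t\|y-x\|^2/2}\,d\mu_j(y)\to0,\tag{A2}$$

uniformly for bounded $x\in E_j$ and for $t$ in compact subsets of $(0,\infty)$.

*Step 1: reduction to dimension $k$.* Fix $a'\in(a,k+1)$ and $t_0\in(0,1)$. The function $f_j(t)=\int e^{-t\|y\|^2/2}d\mu_j$ satisfies $e^{-1/2}\le f_j(t)\le Ct^{-a/2}$ for $t\le1$. Hence $t^{a'/2}f_j(t)$ attains its maximum over $(0,t_0]$ at a point $t_j$, and $t_j$ is bounded away from zero as $j\to\infty$.

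Draw $y$ from the probability proportional to $e^{-t_j\|y\|^2/2}\mu_j(dy)$, and put $Z=\sqrt{t_j}\,y$. For $0<\lambda\le1$, maximality gives

$$\mathbb Ee^{(1-\lambda)\|Z\|^2/2}=f_j(\lambda t_j)/f_j(t_j)\le\lambda^{-a'/2}.$$

Taking $\lambda=1/2$ gives $\mathbb Ee^{\|Z\|^2/4}\le2^{a'/2}$. Letting $\lambda\uparrow1$ gives $\mathbb E\|Z\|^2\le a'$.

By (A2), $\Phi(\sqrt{t_j}\,x)\to0$ uniformly for bounded $x\in E_j$, including $x=0$. Lemma A.3 now gives $k$-dimensional subspaces $V_j$ with

$$\limsup_j\ \sup_{x\in E_j\cap B(0,R)}\operatorname{dist}(x,V_j)\le C\sqrt{t_0}\,R^2\qquad\text{if }\sqrt{t_0}\,R\le r_0.$$

Here $C$ and $r_0$ do not depend on $t_0$. Let $t_0$ tend to zero slowly with $j$. We obtain subspaces $V_j$ and radii $R_j\to\infty$ such that $E_j\cap B(0,R_j)$ lies within $o(1)$ of $V_j$. By (b), we can also arrange that $\mu_j(B(0,R_j)\setminus E_j)\to0$.

*Step 2: identification of the limit.* Restrict $\mu_j$ to $E_j\cap B(0,R_j)$, project onto $V_j$, and identify $V_j$ isometrically with $\mathbb R^k$. Let $\nu$ be a vague limit point of the resulting measures. It is nonzero and has polynomial growth. Each point of its support is a limit of projected points of $E_j$.

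If $k=0$, then $\nu$ is a point mass. Let $k\ge1$. By (A2), the real analytic function

$$F(x)=\int e^{-|x-y|^2/2}\,d\nu(y)$$

has zero gradient on the support of $\nu$. By (d), $\nu(B(x,r))\le Cr^{k-1/2}$ locally on that support. Its Hausdorff dimension is therefore at least $k-1/2$.

The zero set of a nonzero analytic function on $\mathbb R^k$ has dimension at most $k-1$. So $F$ is constant. The Fourier transform of the Gaussian has no zeros, and it follows that $\nu$ is a multiple of Lebesgue measure.

In both cases spheres about $0$ of positive radius are $\nu$-null, so $\nu(B(0,1))=1$. The limit point is thus unique. Vague convergence is uniform over 1-Lipschitz functions supported in a fixed ball, and the projection moves points by $o(1)$. ∎

**Proof of Lemma 4.5.** We first find one tame sequence, by the classical selection of Pólya peaks. Put $G(h)=\varphi(h)/h^a$. Since $a>\kappa$, there are $h_j^-<h_j^+\to0$ with $G(h_j^+)<G(h_j^-)/j$. Choose $h_j\in[h_j^-,h_j^+]$ at which $G$ is at least half its supremum over that interval. Then

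$$(h_j/h_j^+)^a\le G(h_j^+)/G(h_j)\le2/j,$$

and $\varphi(Rh_j)\le2R^a\varphi(h_j)$ for $1\le R\le h_j^+/h_j$. So $(h_j)$ is tame.

Choose $\Lambda>1$ with $C_*\Lambda^b<\Lambda^a$. Suppose that, for infinitely many $j$, some integer $i\ge0$ satisfies

$$\varphi(\Lambda^{-i}h_j)>\Lambda^a\varphi(\Lambda^{-i-1}h_j).\tag{A3}$$

Let $i_j$ be the least such integer, and put $h_j'=\Lambda^{-i_j}h_j$. Fix $R\ge1$. If $Rh_j'\le h_j$, minimality gives $\varphi(Rh_j')\le(\Lambda R)^a\varphi(h_j')$. Otherwise, for large $j$,

$$\varphi(Rh_j')\le2(R\Lambda^{-i_j})^a\varphi(h_j)\le2R^a\varphi(h_j').$$

So $(h_j')$ is tame. The hypothesis with $r=1/\Lambda$ then contradicts (A3).

Hence, for some $j$, (A3) fails for every $i$. This gives $\varphi(h')\le\Lambda^{2a}(h'/h)^a\varphi(h)$ for all $h\le h'\le h_j$. ∎

**Proof of Theorem 4.1.** Let $\kappa(\chi)$ be the lower index of $\varphi_\chi$. If $\kappa(\chi)=\infty$, then (2) gives (i).

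Up to a null set, the remaining centred points are covered by countably many Borel sets $E$ with three properties:

- $\lfloor\kappa\rfloor$ is a constant $k$ on $E$;
- $u_x(h)\to0$ uniformly for $x\in E$, by Egorov's theorem;
- if $k\ge1$, then (2) holds on $E$ with $p=k-1/2$ and fixed $c,h_0$.

Take $\chi\in E$ as in Lemma A.1, and fix $a\in(\kappa(\chi),k+1)$. For a tame sequence, put

$$\mu_j(A)=\frac{P(\chi+h_jA)}{\varphi_\chi(h_j)},\qquad E_j=\frac{E-\chi}{h_j}.\tag{A4}$$

Tameness is condition (a) of Lemma 4.4, and Lemma A.1 gives (b). The choice of $E$ gives (c), and also (d) for large $j$. Hence $\varphi_\chi(rh_j)/\varphi_\chi(h_j)\to r^k$ for all $r>0$.

By Lemma 4.5 with $b=k$, every sequence is tame. So Lemma 4.4 applies along every sequence. Restricting its conclusion to the unit ball, whose boundary is $\lambda_V$-null, gives the convergence in (ii). Lemma A.2 gives the statement about atoms. ∎

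**Proof of Lemma 4.6.** All constants depend only on $k$.

*Case 1: $s\le k+1/2$.* For $x\in\Sigma$ and $r>0$, draw $y$ from the probability proportional to $e^{-\|y-x\|^2/(2r^2)}\nu(dy)$, and put $Z_{x,r}=(y-x)/r$. The normalising constant is proportional to $r^s$ and does not depend on $x$. The variable $\|Z_{x,r}\|^2$ is chi-square with $s$ degrees of freedom. By (A1), $\|\mathbb EZ_{x,r}\|\le C\epsilon$. Define

$$w(x,r)^2=\min_{\dim V=k}\mathbb E\operatorname{dist}(Z_{x,r},V)^2,\qquad w_*=\sup_{x,r}w(x,r)\le\sqrt s.$$

We first show that $w_*\le C\epsilon$. Translate and rescale a given pair $(x,r)$ to $(0,1)$, and apply Lemma A.3 to $Z_{0,1}$. For $y\in\Sigma$ we have $\Phi(y)=e^{\|y\|^2/2}\,\mathbb EZ_{y,1}$. Therefore

$$\operatorname{dist}(y,V)\le C(\epsilon+w_*\|y\|^2)\qquad(y\in\Sigma,\ \|y\|\le r_0).$$

Let $\rho<1$. On $\{\|y\|>r_0\}$, the law of $y$ at scale $\rho$ has density at most $\rho^{-s}e^{-r_0^2(\rho^{-2}-1)/2}$ with respect to its law at scale $1$. Using the same $V$ at scale $\rho$, we get

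$$w(0,\rho)^2\le C\epsilon^2\rho^{-2}+\Big(C\rho^2+\rho^{-s-2}e^{-r_0^2(\rho^{-2}-1)/2}\Big)w_*^2.$$

Fix $\rho$ so that the bracket is at most $1/2$. Taking the supremum over all pairs gives $w_*\le C\epsilon$.

We next show that

$$s\le k+3w_*^2.\tag{A5}$$

Dimension bounds that are quadratic in the flatness are known (Mattila and Vuorinen 1990; see also Edelen, Naber, and Valtorta 2019). Here a direct proof is available.

Let $\eta>0$. From a countable dense family, choose measurably orthogonal projections $\pi_x$ of rank $k$ with $\mathbb E\|Z_{x,1}-\pi_xZ_{x,1}\|^2\le w_*^2+\eta$. With $z=y-x$, consider the bounded kernel

$$N(x,y)=\big(\operatorname{tr}(\pi_x\pi_y)-\langle\pi_xz,\pi_yz\rangle\big)e^{-\|z\|^2/2}.$$

It is positive semidefinite. Indeed, given finitely many points, let $\xi$ be standard Gaussian on a finite-dimensional space containing them and the ranges of their projections. Then

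$$N(x,y)=\mathbb E\big[\langle\pi_x\xi,\pi_y\xi\rangle e^{i\langle\xi,x-y\rangle}\big],$$

which is a Gram matrix. Apply this to $n$ independent points drawn from $\nu$ restricted to $B(0,R)$, where $0\in\Sigma$. Taking expectations and letting $n\to\infty$ shows that $N$ has a nonnegative integral over $B(0,R)^2$.

Now $\operatorname{tr}(\pi_x\pi_y)\le k$. With $p=z-\pi_xz$ and $q=z-\pi_yz$,

$$\langle\pi_xz,\pi_yz\rangle=\|z\|^2-\|p\|^2-\|q\|^2+\langle p,q\rangle\ge\|z\|^2-\tfrac32(\|p\|^2+\|q\|^2).$$

By symmetry in $x$ and $y$,

$$0\le\iint_{B(0,R)^2}\big(k-\|z\|^2+3\|z-\pi_xz\|^2\big)e^{-\|z\|^2/2}\,d\nu(y)\,d\nu(x).$$

Extending the $y$-integral to all of $\mathcal H$ changes this by $o(R^s)$. The layer $R-\sqrt R<\|x\|\le R$ has mass $o(R^s)$, and for the other $x$ the Gaussian tail is uniformly $o(1)$. Dividing by $R^s$ and letting $R\to\infty$ gives $0\le k-s+3(w_*^2+\eta)$. This proves (A5), and so $s-k\le C\epsilon^2$.

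*Case 2: $s>k+1/2$.* We show that $\epsilon$ is bounded below. Otherwise there are such measures $\nu_j$ with $s_j\in(k+1/2,k+1)$ and $\epsilon_j\to0$. Rescale them about arbitrary points of their supports and at arbitrary radii. They satisfy Lemma 4.4 with $k+1$ in place of $k$, with $a=k+1$, and with $E_j$ the support.

Test the conclusion on the functions $(\frac1{20}-\|\cdot-y\|)_+$. Since the points and radii were arbitrary, the measure $\nu=\nu_j$ has the following property for large $j$. For all $x\in\Sigma$ and $r>0$, there is a $(k+1)$-plane $L\ni x$ such that $\Sigma\cap B(x,r)$ lies within $r/20$ of $L$, and $L\cap B(x,r)$ lies within $r/20$ of $\Sigma$.

We now use a simple form of the construction of Reifenberg (1960). For $\operatorname{dist}(z,\Sigma)<\rho$, define the continuous map

$$\sigma_\rho(z)=\frac{\int y\,(\rho-\|y-z\|)_+\,d\nu(y)}{\int(\rho-\|y-z\|)_+\,d\nu(y)}.$$

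It moves $z$ by at most $\rho$. Take $x\in\Sigma$ within $\rho$ of $z$, and let $L$ be the plane for $(x,2\rho)$. The averaged points lie within $\rho/10$ of the convex set $L\cap B(x,2\rho)$, and so does $\sigma_\rho(z)$. Hence $\operatorname{dist}(\sigma_\rho(z),\Sigma)\le\rho/5$.

Fix $x_0\in\Sigma$, let $L_0$ be the plane for $(x_0,1)$, and put $D=L_0\cap B(x_0,1)$. Apply to $D$ the maps $\sigma_{\rho_i}$ in turn, with $\rho_i=4^{-i}/10$ for $i\ge0$. The compositions converge uniformly to a continuous map $f:D\to\Sigma$ that moves points by less than $1/2$.

Let $\pi$ be the projection onto $L_0$. For $p\in L_0\cap B(x_0,1/2)$, the map $z\mapsto p+z-\pi f(z)$ sends $D$ into itself. Brouwer's theorem gives $p\in\pi f(D)$. So $\Sigma$ has Hausdorff dimension at least $k+1$. But $\nu(B(x,r))=r^s$ on $\Sigma$ bounds that dimension by $s<k+1$, a contradiction. ∎

**Proof of Theorem 4.2.** Suppose that $\limsup_h\|u_x(h)\|<\epsilon$ on a set of positive probability. By Egorov's theorem, there is a Borel set $E$ of positive probability on which $\|u_x(h)\|\le\epsilon$ for $h\le h_0$, and on which (F) holds uniformly for each $t$. (Treat rational $t$ first, then use monotonicity.)

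Take $\chi\in E$ as in Lemma A.1 and any $h_j\to0$. Define $\mu_j$ and $E_j$ by (A4). Then $\mu_j(B(0,R)\setminus E_j)\to0$ for every $R$.

For bounded $x\in E_j$, the ratio $\mu_j(B(x,r))/\mu_j(B(x,R))$ tends uniformly to $(r/R)^s$. The ball $B(x,R)$ lies between the balls $B(0,R\pm\|x\|)$. Letting $j\to\infty$ and then $R\to\infty$ shows that $\mu_j(B(x,r))\to r^s$, uniformly for bounded $x\in E_j$.

Consequently, for each integer $l$ and all large $j$, the set $E_j\cap B(0,l)$ has a $1/l$-net of at most $N_l$ points, with $N_l$ independent of $j$. For each $j$, list these nets in order, for $l$ up to a slowly growing bound. Apply a unitary map that takes the $i$th listed point into the span of the first $i$ vectors of a fixed basis.

After this rotation, $E_j\cap B(0,l)$ lies within $1/l$ of a fixed finite-dimensional ball for all large $j$. The measures $\mu_j$ are therefore tight on each ball. A subsequence converges to a measure $\nu$, against bounded continuous functions with bounded support.

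Every point $x$ of the support of $\nu$ is a limit of points of $E_j$. So $\nu(B(x,r))=r^s$, spheres about $x$ are null, and the bound on the barycentres passes to the limit. Lemma 4.6 gives $\epsilon\ge c_k\sqrt{s-k}$. ∎

**Proof of Theorem 4.3.** Define $u_x(h)$ as before, with $g(y)-g(x)$ in place of $y-x$. By (H3) and (H7), $e_l(x)=\sup_{h\le1/l}|u_x(h)|$ is at most $M_2$ and decreases to zero almost everywhere.

Let $\mu$ be the law of $g(\mathcal X)$. Put $z=g(\chi)$ and $\psi(h)=\mu([z-h,z+h])$. Then

$$\psi(M_1h)\le\varphi_\chi(h)\le\psi(M_2h),$$

so it suffices to study $\psi$. Let $\kappa$ be its lower index. By differentiation of measures on the line, almost every $\chi$ has the following properties:

- $u_\chi(h)\to0$, and $\liminf\psi(h)/h>0$, so that $\kappa\le1$;
- $z$ is a $\mu$-Lebesgue point of every function $\mathbb E[e_l(\mathcal X)\mid g(\mathcal X)=\cdot\,]$, and their values at $z$ tend to zero;
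- if $\kappa=1$, then $z$ is a $\mu$-density point of a subset of $\mathbb R$ on which (2) holds for $\mu$, with $p=1/2$ and fixed $c,h_0$.

Take $a\in(\kappa,1)$ if $\kappa<1$, and $a=3/2$ if $\kappa=1$. Let $(h_j)$ be tame for $\psi$. Put $P_j=P/\psi(h_j)$ and $g_j=(g-z)/h_j$. Along a subsequence, the images of $P_j$ under $g_j$ converge vaguely to a measure $\nu$. It satisfies $\nu([-1,1])\ge1$ and $\nu([-R,R])=O(R^a)$.

*A conserved flux.* For $r>0$, define

$$J_j(t)=\iint 1\{|\delta(x,y)|\le rh_j,\ g_j(x)<t<g_j(y)\}\,\big(g_j(y)-g_j(x)\big)\,dP_j(x)\,dP_j(y).$$

These functions are locally uniformly bounded. For $f\in C_c^1(\mathbb R)$, the symmetry of $|\delta|$ gives

$$\int f'J_j\,dt=-\int f(g_j(x))\;r\,P_j(B(x,rh_j))\,u_x(rh_j)\,dP_j(x).$$

Bound $|u_x(rh_j)|$ by $e_l(x)$, and let $j\to\infty$ and then $l\to\infty$. By the second property of $\chi$, the right side tends to zero. Any local weak-* limit point of $J_j$ is therefore a constant $J(r)$.

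Averaging $J_j$ near $t$ and using (H3) gives

$$J(r)\le M_2r\;\nu([t-2M_2r,\,t+2M_2r])^2\qquad\text{for every }t.\tag{A6}$$

Let $I,I'$ be open intervals at distance $\gamma>0$, with $\operatorname{diam}(I\cup I')\le M_1r$. Averaging $J_j$ over the gap between them gives

$$J(r)\ge\gamma\,\nu(I)\,\nu(I').\tag{A7}$$

*The case $\kappa<1$.* If some $J(r)$ were positive, (A6) would force $\nu$ to grow at least linearly. So every $J(r)$ is zero, and by (A7) $\nu$ is a single atom. Since $u_\chi(rh_j)\to0$ for large fixed $r$, this atom is at $0$. Thus $\psi(rh_j)/\psi(h_j)\to1$ for all $r>0$.

Lemma 4.5 with $b=0$ extends this to all sequences. Lemma A.2, applied to $\mu$, shows that almost every such $z$ is an atom. By (H3), $P(\delta(\mathcal X,\chi)=0)>0$.

*The case $\kappa=1$.* By the third property of $\chi$, every $x$ in the support of $\nu$ satisfies

$$\nu([x-r',x+r'])\ge c\,(r'/r)^{1/2}\,\nu((x-r,x+r))\qquad(r\le r').$$

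Choose $L>3$ with $c(L/3)^{1/2}\ge3$, and apply this to the radii $3r$ and $Lr$. Then one of $(x+2r,x+2Lr)$ and $(x-2Lr,x-2r)$ has mass at least that of $I=(x-r,x+r)$.

By (A7), $r\,\nu(I)^2\le J(3Lr/M_1)$. By (A6), $\nu(I)$ is then at most a constant times the mass of any closed interval of length $12LM_2r/M_1$.

Subdividing, we find that any two closed intervals of the same positive length have comparable masses. The constant depends only on $c,M_1,M_2$. In particular $\nu$ has no atoms. So there is $C_*$, independent of the tame sequence, such that all limit points of $\psi(\Lambda rh_j)/\psi(rh_j)$ lie in $[\Lambda/C_*,\,C_*\Lambda]$.

By Lemma 4.5 with $b=1$, this holds along every sequence. Iterating at ratio $\Lambda$ shows that all limit points of $\log\psi(h)/\log h$ lie within $\log C_*/\log\Lambda$ of $1$. Letting $\Lambda\to\infty$ completes the proof. ∎
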